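# The Cost of Corners: How Many Cells Interval Abstractions of Linear Gaussian Systems Need

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval Markov decision process (IMDP) abstractions of linear Gaussian systems are usually built on a grid. We ask how much can be gained by tailoring the cells to the system and the property. We assume invertible drift, nondegenerate noise, and a domain that is a convex polytope in $\mathbb R^m$, $m\ge2$. For every single-mode system and the $k$-step safety property with $k\ge2$, we show the following. (i) As $\varepsilon\to0$, error $\varepsilon$ requires $\Theta(\varepsilon^{-m})$ cells, even if they are arbitrary Borel sets. The lower bound also holds for set-valued MDPs, whereas general convex ambiguity sets need only $\lceil 2k/\varepsilon\rceil^k$ cells. (ii) For connected cells, a variational formula gives the leading coefficient of the optimal average error up to a factor $1+O(\log m/m)$. (iii) As $m\to\infty$, and provided the value function fluctuates enough, the best rectangular partitions lose a factor $\sqrt e$ in this coefficient. The lower bound in (i) extends to switched systems and temporal logic formulas whose value function is positive and differentiable at some vertex of the domain, with nonzero slope along every edge there.

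## 1 Introduction

Finite abstractions provide certified bounds on the probability that a *stochastic hybrid system* (SHS) satisfies a temporal logic formula. For switched linear Gaussian dynamics, Cauchi et al. [1] construct an IMDP whose transition intervals are exact. Their cells form a grid in the coordinates that whiten the noise, because the transition probabilities then have a closed form. Once the intervals are exact, the partition is the only remaining source of error. It is therefore natural to ask whether a different partition could do much better.

Grids achieve error $O(N^{-1/m})$ with $N$ cells over a bounded horizon [2]. Efforts to improve on them include adaptive refinement [2], clustering of successors [3], product-form ambiguity sets [4], set-valued MDPs (SMDPs) [5], and pruning guided by learning [6]. Convergence under refinement is studied in [7], and the aspect ratio of grids for nonstochastic systems is optimized in [8].

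Less is known about lower bounds. Those of Chow and Tsitsiklis [9] concern the worst case over a class of control problems. Those of Delimpaltadakis and Gleizer [10] hold for a given system and all partitions, and are the closest to ours. They concern deterministic systems and measure accuracy by the Euclidean distance between trajectories, so large cells are penalized by definition. In verification, the quantity of interest is a single probability, and $O(1/\varepsilon)$ of its level sets already describe it to accuracy $\varepsilon$. To our knowledge, no earlier result excludes a comparably small IMDP for a given linear Gaussian system.

This paper excludes it, for invertible drift, nondegenerate noise, and polytopic domains. The contributions are:

1. a lower bound of order $N^{-1/m}$ on the error of every IMDP or SMDP with $N$ Borel cells, under a first-order condition at one vertex of the domain (Theorem 1);
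2. a proof that, for one mode, the condition always holds for safety over at least two steps, and holds for almost every drift matrix for a broad class of other formulas (Proposition 2);
3. for single-mode safety and connected cells, the leading coefficient of the optimal average error, exactly for rectangles and within a factor $1+O(\log m/m)$ in general (Theorem 2);
4. an evaluation of these coefficients in high dimension, which shows that rectangles cost a factor $e^{m/2+o(m)}$ in the number of cells when the value function fluctuates enough (Theorem 3).

The constants in the first result depend on the instance. The last two results take $N\to\infty$ with the instance fixed.

## 2 Problem Formulation

### 2.1 Stochastic Hybrid Systems

We use the model of [1]. It has a finite set of modes $A$, and in mode $a$ it evolves by
$$\mathbf x(t+1)=F(a)\mathbf x(t)+G(a)w(t),$$
where the $w(t)$ are independent, identically distributed, centered Gaussian vectors. Its transition kernel is $T(\cdot\mid x,a)$. The following assumption is in force throughout.

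**Assumption 1.** Each $F(a)$ is invertible, and each $G(a)w(t)$ has positive definite covariance. The domain $X\subset\mathbb R^m$, $m\ge2$, is a compact convex polytope with nonempty interior.

We write $|B|$ for volume and $\mathcal N$ for the standard Gaussian density. When there is one mode, we work in whitened coordinates, so that $T_x=T(\cdot\mid x)$ has density $\mathcal N(y-Fx)$.

### 2.2 Temporal Logic Specifications

Let $\varphi$ be a co-safe or bounded LTL formula over finitely many Borel regions of $X$. As in [1], a path satisfies $\varphi$ if the associated finite automaton accepts before the path leaves $X$.

Fix a Borel set $U\subseteq X$ of initial states with nonempty interior. We assume that all its points have the same label, and that this label alone does not lead to acceptance. The *continuation value* $V(y)$ is the optimal probability of satisfying $\varphi$ given $\mathbf x(0)\in U$ and $\mathbf x(1)=y$. It vanishes outside $X$. The optimal probability from $x\in U$ is
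$$P^*(x)=\max_{a\in A}\int V(y)\,T(dy\mid x,a).$$

Our main example is *single-mode safety*, where $|A|=1$, $\varphi=\mathcal G^{\le k}X$, and $U=X$. Here $P^*=V_k$ and $V=V_{k-1}$, with
$$V_0=\mathbf 1_X,\qquad V_{j+1}(x)=\mathbf 1_X(x)\int V_j\,dT_x .$$

### 2.3 Problem Statement

**Problem 1 (Optimal partition).** Given the system, $X$, and $\varphi$, find the least error of an interval abstraction with $N$ cells, and the cells that attain it.

### 2.4 Overview of the Approach

Robust value iteration on an IMDP works by sorting the successors. We show that, as a consequence, an accurate cell must nearly fix the whole *law* of $V(\mathbf x(1))$, and not only its mean. We then use a corner of $X$ to show that this law locally determines $\mathbf x(0)$. This gives the exponent. It also forces connected cells to be small, so that a first-order expansion gives the coefficient. Proofs are in Appendix A.

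## 3 Preliminaries

### 3.1 Markov Models

**Definition 1 (Abstraction).** An abstraction consists of a finite partition $Q$ of $X$ into nonempty Borel cells, the sink $q_u=\mathbb R^m\setminus X$, and compact sets $\Gamma_q^a$ of distributions on $Q\cup\{q_u\}$. Each $\Gamma_q^a$ must contain the distribution induced by $T(\cdot\mid x,a)$ for every $x\in q$.

The cell containing $x$ is $q(x)$. In an IMDP, $\Gamma_q^a$ is defined by bounds $\check P\le\gamma\le\hat P$ on the individual probabilities. The IMDP is *exact* if, as in [1], these bounds are the infimum and supremum of $T(q'\mid x,a)$ over $x\in q$. In an SMDP [5], a set of successors is drawn from a fixed distribution, and an adversary picks one of its members.

On a cell that meets $U$, robust value iteration returns a lower bound of the form
$$\check p(q)=\max_a\min_{\gamma\in\Gamma_q^a}\sum_{q'}\gamma(q')f(q'),\qquad 0\le f(q')\le\inf_{q'}V. \tag{1}$$
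Here $f$ is the certified bound from the second step onward. We use nothing else about $f$.

For single-mode safety, the lower and upper bounds start from $\check p_0=\hat p_0=\mathbf 1_X$, vanish at the sink, and satisfy
$$\check p_{j+1}(q)=\min_{\gamma\in\Gamma_q}\gamma\cdot\check p_j,\qquad \hat p_{j+1}(q)=\max_{\gamma\in\Gamma_q}\gamma\cdot\hat p_j .$$
By induction, $\check p_j\le V_j\le\hat p_j$. The errors are
$$\varepsilon_q=\hat p_k(q)-\check p_k(q),\qquad \varepsilon_{\max}=\max_q\varepsilon_q,\qquad \varepsilon_{\rm avg}=\frac1{|X|}\sum_q|q|\,\varepsilon_q .$$

**Definition 2 (Sortable).** A set $\Gamma$ of distributions is *sortable* if, for every chain $B_1\subset\dots\subset B_l$ of sets of states, a single $\gamma\in\Gamma$ minimizes all the $\gamma(B_i)$. An abstraction is sortable if every $\Gamma_q^a$ is.

This is the property behind the ordering algorithm of [11] and, more generally, the greedy algorithm for submodular functions [12]. Applied to the level sets of a function $f$ with values in $[0,1]$, it gives
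$$\min_{\gamma\in\Gamma}\gamma\cdot f=\int_0^1\min_{\gamma\in\Gamma}\gamma(f>s)\,ds, \tag{2}$$
and likewise for maxima. The next lemma is standard.

**Lemma 1.** IMDPs and SMDPs are sortable. For an interval set, $\max_\gamma\gamma(B)-\min_\gamma\gamma(B)$ equals
$$\min\Big\{(\hat P-\check P)(B),\ (\hat P-\check P)(B^c),\ \textstyle\sum\hat P-1,\ 1-\sum\check P\Big\}. \tag{3}$$

### 3.2 Convex Sets

The support function of a bounded set $K$ is $h_K(z)=\sup_{y\in K}y\cdot z$. We use three classical theorems.

- **Prékopa [13].** Marginals of log-concave functions are log-concave.
- **Rogers [14].** Every convex body has a periodic covering of $\mathbb R^m$ by translates with density at most $\vartheta_m=m\log m+m\log\log m+5m$. (For $m=2$, inscribe a parallelogram of half the area.) Note that $\vartheta_m^{1/m}=1+O(\log m/m)$.
- **Blaschke–Santaló [15].** If a convex body $L$ has its centroid at the origin, then $|L|\cdot|\{h_L\le1\}|\le|\mathbb B^m|^2$, where $\mathbb B^m$ is the unit ball.

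## 4 The Number of Cells

### 4.1 What an Accurate Cell Must Preserve

For $x\in U$, let $\delta(x)=P^*(x)-\check p(q(x))\ge0$ be the shortfall of the certificate.

**Lemma 2.** In a sortable abstraction, each cell $q$ that meets $U$ has a mode $a$ with the following property. For all $x,x'\in q\cap U$ and all $1$-Lipschitz $g:[0,1]\to\mathbb R$,
$$\Big|\int g(V)\,dT(\cdot\mid x,a)-\int g(V)\,dT(\cdot\mid x',a)\Big|\le\delta(x)+\delta(x').$$

The specification asks only about $g(s)=s$, but a sortable abstraction must control every $g$. It remains to see how much these test functions reveal about $x$.

**Definition 3 (Transversal vertex).** A vertex $v$ of $X$ is *transversal* if $V(v)>0$ and
$$V(y)=V(v)+n\cdot(y-v)+o(\|y-v\|)\quad\text{as }y\to v\text{ in }X,$$
for a vector $n$ that is orthogonal to no edge of $X$ at $v$.

**Proposition 1.** Suppose that $X$ has a transversal vertex. For each mode $a$, there are smooth functions $g_1,\dots,g_m$ such that the analytic map
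$$\Psi_a(x)=\Big(\int g_i(V)\,dT(\cdot\mid x,a)\Big)_{i=1}^m$$
has a nonsingular Jacobian outside a closed null set.

The idea is to move the mean of the Gaussian far beyond the vertex. The part of the distribution that remains in $X$ then becomes an exponential distribution on a cone. In this limit, the transform of the rescaled law of $V$ has one pole for each edge, and the poles determine the mean locally. Analyticity carries this information back to the means that actually occur. Reading geometry from such poles is familiar from the inverse moment problem for polytopes [16].

### 4.2 The Lower Bound

**Theorem 1.** Under Assumption 1, suppose that $X$ has a transversal vertex. There is $c>0$, depending only on the system, $X$, $\varphi$, and $U$, such that every sortable abstraction with $N$ cells satisfies
$$\int_U\big(P^*(x)-\check p(q(x))\big)\,dx\ \ge\ c\,N^{-1/m}.$$

**Remark 1.** The proof counts only source cells. The partition of the successors may depend on the source cell and the mode, and may be arbitrarily fine. Mode-dependent partitions as in [1], time-varying partitions, and disjoint clusters of successors are therefore covered.

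**Proposition 2.** Suppose that there is one mode.

(a) For $\varphi=\mathcal G^{\le k}X$ with $k\ge2$, a transversal vertex always exists.

(b) For a general $\varphi$, let $v\ne0$ be a vertex near which the label is constant in $X$. Suppose that, after reading the labels of $U$ and of $v$, the automaton has not accepted but does so later with positive probability. Then $v$ is transversal for almost every drift matrix $F$.

The hypothesis in (b) does not depend on $F$, because all transition densities are positive. Part (a) settles the exponent for safety.

**Corollary 1.** Consider single-mode safety with $k\ge2$. The least number of cells of a sortable abstraction with $\varepsilon_{\rm avg}\le\varepsilon$ is $\Theta(\varepsilon^{-m})$ as $\varepsilon\to0$. The same holds for $\varepsilon_{\max}$. The exact IMDP on a uniform grid attains this order.

The second step, the corners, and sortability are all needed.

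**Proposition 3.** For single-mode safety, $\varepsilon_{\max}\le\varepsilon$ can be achieved with:

(a) $\lceil1/\varepsilon\rceil$ cells and the exact IMDP, if $k=1$;

(b) $O(1/\varepsilon)$ cells and the exact IMDP, if $X$ is replaced by a centered ball and $F$ is a multiple of the identity;

(c) $\lceil2k/\varepsilon\rceil^k$ cells, in any dimension, if $\Gamma_q$ is the closed convex hull of the true transition distributions from $q$.

Part (c) is the familiar aggregation by values [17], and its partition requires knowing the $V_j$. It shows that, for $2\le k<m$, the exponent $m$ comes from the form of the ambiguity sets and is not inherent in the property.

## 5 The Shape of the Cells

In this section we consider single-mode safety with $k\ge2$, exact IMDPs, and connected cells. These include the polytopic cells of [1].

### 5.1 The Error of One Cell

Fix $x\in X$ and a nonempty bounded set $K$. Let $\nu^\pm$ be the signed measure on $X\cup\{q_u\}$ with density $h_K(\pm\nabla_x\mathcal N(y-Fx))$ on $X$ and mass $h_K(\pm\nabla_xT_x(q_u))$ at the sink. These measures describe the upper and lower slack of the intervals of a small cell of shape $K$. Write $\bar\nu^\pm$ for their total masses and $\nu=\nu^++\nu^-$. In analogy with (3), set
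$$\mathcal E_j(x,K)=\int_0^1\min\{\nu(V_j>s),\ \nu(V_j\le s),\ \bar\nu^+,\ \bar\nu^-\}\,ds.$$
We weight these terms by the densities of the process started uniformly on $X$ and stopped on exit:
$$d_0=\frac1{|X|},\qquad d_{t+1}(y)=\int_Xd_t(x)\mathcal N(y-Fx)\,dx,$$
$$\mathcal E(x,K)=\sum_{t=0}^{k-1}d_t(x)\,\mathcal E_{k-1-t}(x,K).$$

**Lemma 3.** There are $c,C>0$, depending only on $X$, $F$, and $k$, such that the following hold.

(a) In $K$, the function $\mathcal E$ is translation invariant, monotone, and positively homogeneous of degree one. It is unchanged by taking the closed convex hull. Moreover,
$$c\operatorname{diam}K\le\mathcal E(x,K)\le C\operatorname{diam}K,\qquad \mathcal E(x',K)\le(1+C\|x-x'\|)\,\mathcal E(x,K).$$

(b) For any partition, put $r(x)=\operatorname{diam}q(x)$, $\bar r=\int_Xr$, and $D_j(x)=\hat p_j(q(x))-\check p_j(q(x))$. Then, for $j<k$ and $x\in X$,
$$\Big|D_{j+1}(x)-\mathcal E_j(x,q(x))-\int_XD_j\,dT_x\Big|\le C\,r(x)\,(r(x)+\bar r).$$

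### 5.2 Optimal Partitions

Let $\rho(x)$ be the infimum of $\mathcal E(x,K)$ over convex bodies $K$ of volume one. Let $\rho_\square(x)$ be the infimum over hyper-rectangles of volume one, in any orientation. With $\alpha=m/(m+1)$ and $\|f\|_\alpha=(\int_X|f|^\alpha)^{1/\alpha}$, define
$$\kappa=\|\rho\|_\alpha,\qquad\kappa_\square=\|\rho_\square\|_\alpha.$$

**Definition 4 (Rectangular scheme).** A *rectangular scheme* is a sequence $(Q_N)$ of partitions into at most $N$ connected cells such that the cells whose closures are not hyper-rectangles have total volume tending to zero.

Rectangular schemes include uniform and adaptive whitened grids. They also allow a different orientation in each cell.

**Theorem 2.** For single-mode safety with $k\ge2$, let $\varepsilon^*(N)$ be the infimum of $\varepsilon_{\rm avg}$ over exact IMDPs with at most $N$ connected cells. Then
$$\kappa\le\liminf_{N\to\infty}N^{1/m}\varepsilon^*(N)\le\limsup_{N\to\infty}N^{1/m}\varepsilon^*(N)\le\vartheta_m^{1/m}\kappa .$$
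Every rectangular scheme has $\liminf N^{1/m}\varepsilon_{\rm avg}\ge\kappa_\square$. For every $\beta>0$, some rectangular scheme has $\limsup N^{1/m}\varepsilon_{\rm avg}\le\kappa_\square+\beta$.

The construction places cells with density approximately proportional to $\rho^\alpha$, as in the high-resolution quantization theory of Zador and Gersho [18, 19]. In that theory, small distortion forces small cells by definition. Here this step requires Proposition 1, and Proposition 3(b) shows that it can fail without corners.

### 5.3 High Dimension

In high dimension, the effect of the shape separates from that of the property. The property enters through the mean absolute deviation of the next value:
$$M_j(x)=\min_{s\in\mathbb R}\int_X|V_j-s|\,dT_x,\qquad S=\sum_{t=0}^{k-1}d_tM_{k-1-t},\qquad \sigma=|X|^{-1/m}\|S\|_\alpha .$$

**Theorem 3.** For single-mode safety with $k\ge2$, put $\eta_m=\sqrt{\log m/m}$. With absolute implied constants,
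$$\kappa=\sqrt{\tfrac{2}{\pi e}}\;m\,|FX|^{1/m}\big(\sigma+O(k\eta_m)\big),\qquad
\kappa_\square=\sqrt{\tfrac{2}{\pi}}\;m\,|FX|^{1/m}\big(\sigma+O(k\eta_m)\big).$$
In particular, $\kappa_\square/\kappa\to\sqrt e$ along any sequence of instances with $m\to\infty$ and $\sigma/(k\eta_m)\to\infty$.

Along such a sequence, letting $\varepsilon\to0$ first, the least number of connected cells for average error $\varepsilon$ is
$$|FX|\,\Big(\big(\sqrt{2/(\pi e)}+o(1)\big)\,\frac{\sigma m}{\varepsilon}\Big)^m .$$
The best rectangular schemes use $e^{m/2+o(m)}$ times as many.

**Remark 2.** The proof identifies shapes that attain both expansions. For $\kappa$, take the ellipsoid $F^{-1}\mathbb B^m$, whose Voronoi cells are convex polytopes. For $\kappa_\square$, take the rectangle aligned with the right singular vectors of the whitened drift $F$, with sides inversely proportional to the singular values. Whitening is unique only up to a rotation, so the closed-form probabilities of [1] remain valid for these rectangles.

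## 6 Case Studies

### 6.1 Case Study 1: Verification

The first and third benchmarks of [1] are single-mode safety problems on boxes with invertible drift, so Corollary 1 applies to them. For the first, $m=k=2$, and Table 1 of [1] reports the errors below.

| $N$ | 361 | 625 | 1444 | 2601 | 3721 |
|---|---|---|---|---|---|
| $\varepsilon_{\max}$ | 0.211 | 0.163 | 0.109 | 0.082 | 0.068 |
| $\varepsilon_{\max}\sqrt N$ | 4.01 | 4.08 | 4.14 | 4.18 | 4.15 |

The last row is nearly constant. No choice of partition, and no SMDP, can improve this rate asymptotically.

### 6.2 Case Study 2: Synthesis

Take the two-mode system of [1] with standard Gaussian $w$, $X=[-2,2]^2$, and the formula $\mathcal G^{\le2}X$. On $X$, we have $V=\max(u_1,u_2)$ with $u_i=T(X\mid\cdot,a_i)$.

Both drift matrices have positive entries and fix $v=(2,2)$. The noise correlation is $1/\sqrt2$ in mode $a_1$ and $0$ in mode $a_2$, which gives quadrant probabilities $3/8$ and $1/4$. The far sides of $X$ are more than twelve standard deviations away. Hence $u_1(v)>0.37>u_2(v)$, and $V=u_1$ near $v$.

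The derivative of the probability of $X$ in one coordinate of the mean is the integral of the density over the far side minus that over the near side. At $v$ this is negative. Both partial derivatives of $u_1$ are therefore negative at $v$, and Theorem 1 applies.

### 6.3 Case Study 3: Scaling in Dimension

The condition of Theorem 3 holds for the random walk $F=I$ on $X=[0,m]^m$ with $k=2$. Let $\tilde V_j$ and $\tilde M_1$ be the corresponding quantities on the interval $[0,m]$. Since $V_1(y)=\prod_i\tilde V_1(y_i)$, conditioning on all coordinates but one gives
$$M_1(x)\ge\tilde M_1(x_i)\prod_{l\ne i}\tilde V_2(x_l).$$
For large $m$, we have $\tilde M_1\ge c$ on $[0,1]$ and $\int_1^m\tilde V_2\ge m-C$, with absolute constants $c,C>0$. Integrating over the points with exactly one coordinate in $[0,1]$ shows that the average of $M_1$ on $X$ is at least $c(1-C/m)^{m-1}$. Since $S\ge M_1/|X|$ and $M_1\le1$, this average is at most $\sigma^\alpha$. Thus $\sigma$ stays bounded away from zero.

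## 7 Conclusions

For single-mode safety over at least two steps, under Assumption 1, the grid has the best possible exponent among all partitions and all sortable abstractions. For exact IMDPs with connected cells, leaving rectangles gains a factor $\sqrt e$ in error in the regime of Theorem 3. A better exponent requires ambiguity sets that are not sortable. Our bound does not cover the product-form sets of [4] or the overlapping clusters of [5].

Several questions remain open. The constant of Theorem 1 is not explicit and may be very small, so our results do not limit performance at a fixed, coarse accuracy. For switched systems, the vertex condition is a hypothesis to be checked. Finally, Theorem 2 leaves a gap of $\vartheta_m^{1/m}$ and does not treat disconnected cells.

## References

[1] N. Cauchi, L. Laurenti, M. Lahijanian, A. Abate, M. Kwiatkowska, and L. Cardelli. Efficiency through uncertainty: Scalable formal synthesis for stochastic hybrid systems. *HSCC*, 2019. arXiv:1901.01576.

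[2] S. Esmaeil Zadeh Soudjani and A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. *SIAM J. Appl. Dyn. Syst.* 12, 2013.

[3] J. Skovbekk, L. Laurenti, E. Frew, and M. Lahijanian. Formal abstraction of general stochastic systems via noise partitioning. arXiv:2309.10702, 2023.

[4] F. B. Mathiesen, S. Haesaert, and L. Laurenti. Scalable control synthesis for stochastic systems via structural IMDP abstractions. arXiv:2411.11803, 2024.

[5] I. Gracia and M. Lahijanian. Beyond interval MDPs: Tight and efficient abstractions of stochastic systems. arXiv:2507.02213, 2025.

[6] M. Nazeri, T. Badings, J.-P. Katoen, S. Trimpe, S. Soudjani, A.-K. Schmuck, and A. Abate. Learning-guided formal abstractions for policy synthesis in stochastic systems. arXiv:2612.29810, 2026.

[7] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

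[8] A. Weber, M. Rungger, and G. Reissig. Optimized state space grids for abstractions. arXiv:1711.01637, 2017.

[9] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.

[10] G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.

[11] R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence* 122, 2000.

[12] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[14] C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[16] N. Gravin, J. Lasserre, D. V. Pasechnik, and S. Robins. The inverse moment problem for convex polytopes. *Discrete Comput. Geom.* 48, 2012.

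[17] D. Abel, D. E. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. *ICML*, 2016.

[18] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

[19] A. Gersho. Asymptotically optimal block quantization. *IEEE Trans. Inform. Theory* 25, 1979.

[20] J. Warren. Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6, 1996.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Order the states so that every $B_i$ is a final segment. In an SMDP, picking the first member of each successor set minimizes all the $\gamma(B_i)$.

In an IMDP, start from $\check P$ and assign the remaining mass in order, up to the bounds $\hat P$. On every final segment $B$, this attains the obvious lower bound $\max\{\check P(B),1-\hat P(B^c)\}$. Taking complements gives $\max_\gamma\gamma(B)=\min\{\hat P(B),1-\check P(B^c)\}$. Subtracting gives (3). ∎

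### A.2 Proof of Lemma 2

Let $a$ attain the maximum in (1). Put
$$\ell(s)=\min_{\gamma\in\Gamma_q^a}\gamma(f>s),\qquad \tau_x(s)=T(V>s\mid x,a).$$
For $x\in q\cap U$, Definition 1 and $f\le V$ give $\ell\le\tau_x$. By (2), $\int_0^1\ell=\check p(q)$, while $\int_0^1\tau_x\le P^*(x)$. Hence $\int_0^1|\tau_x-\ell|\le\delta(x)$, and so
$$\int_0^1|\tau_x-\tau_{x'}|\le\delta(x)+\delta(x').$$
The claim follows from $\int g(V)\,dT(\cdot\mid x,a)=g(0)+\int_0^1g'\tau_x$. ∎

### A.3 Proof of Proposition 1

Transversality is invariant under affine changes of coordinates. We may therefore assume that $v=0$ and that the noise in mode $a$ is standard. The mean $\mu$ of the successor is an invertible affine function of $x$. For $\theta\in\mathbb R$, put
$$H_\theta(\mu)=\int_XV(y)\,e^{\mathrm i\theta(V(y)-V(0))}\,\mathcal N(y-\mu)\,dy .$$
Since $V=0$ outside $X$, the real and imaginary parts of $H_\theta$ have the form $\int g(V)\,dT$ with $g$ smooth. They are real analytic on $\mathbb R^m$. It suffices to find one $\mu$ at which their gradients, over all $\theta$, span $\mathbb R^m$. Indeed, $m$ of these functions then have an analytic Jacobian determinant that is not identically zero, and its zero set is closed and null.

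**Step 1: passing to the cone.** Let $\mathcal C$ be the cone generated by $X$, with edge directions $b_1,\dots,b_J$. Let $\xi$ lie in the nonempty open set where all $\xi\cdot b_j>0$. For $s\in\mathbb R$ and $t>0$, substituting $y=z/t$ gives
$$R_{s,t}(\xi):=\frac{H_{st}(-t\xi)}{H_0(-t\xi)}
=\frac{\int_{tX}V(z/t)\,e^{\mathrm ist(V(z/t)-V(0))}\,e^{-\xi\cdot z-\|z\|^2/(2t^2)}\,dz}{\int_{tX}V(z/t)\,e^{-\xi\cdot z-\|z\|^2/(2t^2)}\,dz}.$$
As $t\to\infty$, we have $tX\uparrow\mathcal C$, $V(z/t)\to V(0)>0$, and $t(V(z/t)-V(0))\to n\cdot z$. The function $(1+\|z\|)e^{-\xi\cdot z}$ is integrable on $\mathcal C$. By dominated convergence, $R_{s,t}$ and its gradient in $\xi$ converge to
$$R_s(\xi)=\frac{\Phi(\xi-\mathrm isn)}{\Phi(\xi)},\qquad \Phi(\xi)=\int_{\mathcal C}e^{-\xi\cdot z}\,dz,$$
and to its gradient, respectively.

**Step 2: the poles.** Triangulate $\mathcal C$ into simplicial cones spanned by subsets $I$ of its edges. Integrating over each gives
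$$\Phi(\xi)=\frac{P(\xi)}{\prod_j\xi\cdot b_j},\qquad P(\xi)=\sum_I|\det(b_j)_{j\in I}|\prod_{j\notin I}\xi\cdot b_j .$$
This also holds after adding an imaginary part to $\xi$. The numerator is Warren's adjoint polynomial [20].

Each $b_j$ spans a face of $\mathcal C$. Hence some point of $b_j^\perp$ has a positive inner product with every other $b_l$. At that point $P>0$, because all terms are nonnegative and $j$ belongs to some $I$. Thus the polynomial $P(\zeta)\prod_{l\ne j}\zeta\cdot b_l$ does not vanish identically on $b_j^\perp$.

Put $\lambda_j=(\xi\cdot b_j)/(n\cdot b_j)$. The map $\xi\mapsto\xi-\lambda_jn$ is a linear projection onto $b_j^\perp$. We can therefore fix $\xi$ in the open set of Step 1 such that, for every $j$, the polynomial above is nonzero at $\zeta=\xi-\lambda_jn$.

**Step 3: full rank.** Suppose that a real vector $u$ satisfies $\partial_uR_s(\xi)=0$ for all real $s$. Then the rational function
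$$\lambda\mapsto\frac{\partial_u\Phi}{\Phi}(\xi-\lambda n)=\frac{\partial_uP}{P}(\xi-\lambda n)-\sum_j\frac{u\cdot b_j}{(\xi-\lambda n)\cdot b_j}$$
is constant for small imaginary $\lambda$, and hence constant. By Step 2, its residue at $\lambda_j$ is $(u\cdot b_j)/(n\cdot b_j)$. So $u\cdot b_j=0$ for all $j$, and $u=0$.

Consequently, the real and imaginary parts of $\nabla R_s(\xi)$ span $\mathbb R^m$, and finitely many values of $s$ suffice. By Step 1, the same holds for $\nabla R_{s,t}(\xi)$ when $t$ is large. By the quotient rule, these vectors are real linear combinations of $\operatorname{Re}\nabla H_{st}$, $\operatorname{Im}\nabla H_{st}$, and $\nabla H_0$ at $\mu=-t\xi$. ∎

### A.4 Proof of Theorem 1

By Proposition 1, all the maps $\Psi_a$ have nonsingular Jacobians at some interior point of $U$. On a small ball $B\subset U$ around it, each has a Lipschitz inverse. Lemma 2 then gives a constant $L$, independent of the abstraction, such that
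$$\|x-x'\|\le L(\delta(x)+\delta(x'))$$
whenever $x,x'\in B$ lie in the same cell.

Let $\bar\delta$ be the average of $\delta$ on $B$. By Markov's inequality, the set $\{x\in B:\delta(x)\le2\bar\delta\}$ has volume at least $|B|/2$. It meets each cell in a set of diameter at most $4L\bar\delta$. Hence $|B|/2\le N(4L\bar\delta)^m$. Since $\int_U\delta\ge|B|\bar\delta$, the theorem follows. ∎

### A.5 Proof of Proposition 2

(a) By Prékopa's theorem and induction, every $V_j$ is log-concave. The function
$$\psi(x)=-\log\int V_{k-2}\,dT_x$$
is thus convex and analytic on $\mathbb R^m$, and $V=e^{-\psi}$ on $X$. Since $X$ is bounded and $F$ is invertible, $\psi$ tends to infinity at infinity. By analyticity, it is not constant on any segment.

Choose a vertex $v$ that maximizes $\psi$ on $X$, and let $b$ be an edge direction at $v$. If $\nabla\psi(v)\cdot b=0$, convexity gives $\psi\ge\psi(v)$ along the edge. Maximality then makes $\psi$ constant there, a contradiction.

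(b) Let $F$ range over all real matrices. Let $Z$ be the set of nonaccepting automaton states. Consider the transition operator on bounded Borel functions on $X\times Z$, killed on exit or acceptance. Since $X$ is compact, this operator has norm less than one and depends analytically on $F$ in operator norm. The acceptance probability is its resolvent applied to the one-step acceptance probability. It therefore depends analytically on $F$ in the supremum norm.

For $y\in X$ near $v$, we have $V(y)=\int_XW_F\,dT_y$, where $W_F\ge0$ is the acceptance probability one step later. Hence, for each edge direction $b$, the derivative $\partial_bV(v)$ is analytic in $F$. Differentiating the Gaussian density gives
$$\partial_bV(v)=V(v)\,(Fb)\cdot(\bar y-Fv),$$
where $V(v)>0$ and $\bar y\in X$ is the barycenter of the measure $W_F\,dT_v$.

Since $b,v\ne0$, there is a matrix $F_0$ with $F_0b\cdot F_0v\ne0$. The derivative is nonzero for $F=tF_0$ with $t$ large, so it vanishes only on a null set of matrices. There are finitely many edges, and the claim follows. ∎

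### A.6 Proofs of Corollary 1 and Proposition 3

For $\gamma,\gamma'\in\Gamma_q$, we have
$$\gamma\cdot\hat p_j-\gamma'\cdot\check p_j=\gamma\cdot(\hat p_j-\check p_j)+(\gamma-\gamma')\cdot\check p_j.$$
By induction, every IMDP therefore satisfies
$$\varepsilon_{\max}\le k\max_q\sum_{q'}(\hat P-\check P)(q,q'). \tag{4}$$
The transition density is Lipschitz and $X$ is bounded. For an exact IMDP, the sum in (4) is thus $O(\operatorname{diam}q)$, and a grid gives the upper bound in Corollary 1. The lower bound follows from Theorem 1, Proposition 2(a), and $\delta(x)\le\varepsilon_{q(x)}$.

We turn to Proposition 3.

(a) The interval of the sink gives $\varepsilon_q\le\sup_qV_1-\inf_qV_1$. Partition $X$ by the value of $\lfloor V_1/\varepsilon\rfloor$.

(b) Use $N$ concentric shells of equal thickness. The probability of each shell, and of the sink, depends only on $\|x\|$. The sum in (4) is then $O(1/N)$.

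(c) Put $\eta=\varepsilon/(2k)$, and partition $X$ by the vector $(\lfloor V_j/\eta\rfloor)_{j=1}^k$. Since $V_j<1$ for $j\ge1$, there are at most $\lceil1/\eta\rceil^k$ cells. We have $\hat p_{j+1}(q)=\sup_{x\in q}\int\hat p_j\,dT_x$, so induction gives $\hat p_j\le V_j+j\eta$. Likewise $\check p_j\ge V_j-j\eta$. ∎

### A.7 Proof of Lemma 3

(a) Translating $K$ adds opposite signed measures of total mass zero to $\nu^+$ and $\nu^-$. It therefore leaves $\mathcal E_j$ unchanged. The other structural properties are inherited from $h_K$.

We may now assume $0\in K$. Then $h_K$ is nonnegative and $\operatorname{diam}K$-Lipschitz. It follows that $0\le\mathcal E_j\le C\operatorname{diam}K$, and that $\mathcal E$ is $C\operatorname{diam}K$-Lipschitz in $x$.

For the lower bound, it suffices to consider $K=[-u/2,u/2]$ with $\|u\|=1$. In this case $\nu^+=\nu^-$, and $\nu$ has a density that is positive almost everywhere on $X$. On $X$, the function $V_{k-1}$ is continuous, and it is nonconstant by Proposition 2(a). Hence $\mathcal E_{k-1}(x,K)>0$. Continuity and compactness in $(x,u)$ make this bound uniform. Combined with the Lipschitz estimate, it gives the last inequality in (a).

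(b) Fix $x$, and write $q=q(x)$, $r=r(x)$, and $K=q-x$. On each cell, let $f_j$ be the value of $V_j$ at a chosen point of that cell, and let $f_j=0$ at the sink. Then $\check p_j\le f_j\le\hat p_j$.

Every $\gamma\in\Gamma_q$ satisfies $|\gamma(q')-T_x(q')|\le Cr|q'|$ for $q'\in Q$. Applying this to $\hat p_j-f_j$ and $f_j-\check p_j$, which vanish at the sink, gives
$$D_{j+1}(x)=\Delta+\int_XD_j\,dT_x+O\Big(r\int_XD_j\Big),\qquad \Delta=\max_\gamma\gamma\cdot f_j-\min_\gamma\gamma\cdot f_j .$$
Since $\Delta=O(r)$, induction yields $\int_XD_j=O(\bar r)$. It remains to compare $\Delta$ with $\mathcal E_j(x,K)$.

For $q'\in Q$, Taylor's formula gives
$$\begin{aligned}
\hat P(q,q')-T_x(q')&=h_K\Big(\int_{q'}\nabla_x\mathcal N(y-Fx)\,dy\Big)+O(r^2|q'|)\\
&=\nu^+(q')+O\big(r(r+\operatorname{diam}q')|q'|\big).
\end{aligned}$$
The second equality holds because $h_K$ is homogeneous and $r$-Lipschitz, and the integrand is Lipschitz in $y$. At the sink, the same difference is $\nu^+(q_u)+O(r^2)$. The analogous estimates hold for $T_x-\check P$ and $\nu^-$.

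Summing over $q'$, the four terms in (3) equal $\nu(B)$, $\nu(B^c)$, $\bar\nu^+$, and $\bar\nu^-$, up to $O(r(r+\bar r))$. By (2), $\Delta$ is the integral over $s$ of (3) with $B=\{f_j>s\}$. Finally, $\nu$ has density $O(r)$ on $X$. Replacing $\{f_j>s\}$ by $\{V_j>s\}$ therefore changes the integral by $O(r\int_X|f_j-V_j|)=O(r\bar r)$. ∎

### A.8 Proof of Theorem 2

**Step 1: connected cells shrink.** Consider a sequence of partitions into connected cells with $\varepsilon_{\rm avg}\to0$. We claim that $|\{r>\eta\}|\to0$ for every $\eta>0$.

Let $\Psi$ be given by Propositions 1 and 2(a). Let $Y\subset X$ be a compact set on which its Jacobian is nonsingular. There are $c_Y,\eta_Y>0$ such that
$$\|\Psi(x')-\Psi(x)\|\ge c_Y\|x'-x\|\qquad\text{for }x\in Y,\ \|x'-x\|\le\eta_Y.$$
Suppose that $x\in Y$ and $r(x)>\eta$. By connectedness, $q(x)$ contains a point at distance exactly $\min(\eta/2,\eta_Y)$ from $x$. By Lemma 2, $\varepsilon_{q(x)}$ is then at least a positive constant independent of $x$ and of the partition. Markov's inequality gives $|Y\cap\{r>\eta\}|\to0$. Since $|X\setminus Y|$ can be made arbitrarily small, the claim follows.

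**Step 2: lower bounds.** It suffices to treat sequences with $\varepsilon_{\rm avg}\to0$. By Step 1, we can choose $\eta=\eta(N)\to0$ such that $G=\{r\le\eta\}$ satisfies $|X\setminus G|\to0$. In particular, $\bar r\to0$. Define
$$d^G_0=d_0,\qquad d^G_{t+1}(y)=\int_Gd_t^G(x)\mathcal N(y-Fx)\,dx,$$
so that $0\le d_t-d_t^G\le C|X\setminus G|$.

Use Lemma 3(b) on $G$ and $D_{j+1}\ge0$ outside $G$. This gives
$$\int_Xd_t^GD_{j+1}\ge\int_Gd_t^G\big(\mathcal E_j(x,q(x))-Cr(\eta+\bar r)\big)\,dx+\int_Xd_{t+1}^GD_j .$$
We chain these inequalities with $j=k-1-t$, and absorb the error terms using $cr\le\mathcal E$. By Lemma 3(a),
$$\varepsilon_{\rm avg}\ge(1-o(1))\int_G\mathcal E(x,q(x))\,dx\ge(1-o(1))\int_G\rho(x)\,|q(x)|^{1/m}\,dx .$$
Cells of volume zero can be ignored, and $\int_Xdx/|q(x)|\le N$. Hölder's inequality gives
$$\int_G\rho^\alpha\le\Big(\int_G\rho(x)\,|q(x)|^{1/m}\,dx\Big)^\alpha N^{1/(m+1)} .$$
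Hence $N^{1/m}\varepsilon_{\rm avg}\ge\kappa-o(1)$. For a rectangular scheme, also remove the nonrectangular cells from $G$. The same argument then applies with $\rho_\square$.

**Step 3: upper bounds.** Fix $\beta>0$. By Lemma 3(a), we can partition $X$ into finitely many convex sets $U_i$, and choose convex bodies $K_i$ of volume one and constants $\rho_i$, such that
$$\mathcal E(x,K_i)\le\rho_i\le(1+\beta)\rho(x)\qquad\text{on }U_i.$$
Place the origin in the interior of each $K_i$. For small $\lambda>0$, put $\lambda_i=\lambda\rho_i^{-1/(m+1)}$.

Scale a Rogers covering to obtain translates $z+\lambda_iK_i$, and keep those with $z\in U_i$. They cover $U_i$ except for points within $O(\lambda)$ of its boundary. These points can be covered by $O(\lambda^{1-m})$ further translates with centers in $U_i$.

Assign each $y\in U_i$ to the center $z_l$ that minimizes the gauge $\|y-z_l\|_{K_i}$, with ties going to the lowest index. If $y$ is assigned to $z_l$ and $y'$ lies on the segment $[z_l,y]$, then for every $l'$,
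$$\|y'-z_{l'}\|_{K_i}\ge\|y-z_{l'}\|_{K_i}-\|y-y'\|_{K_i}\ge\|y'-z_l\|_{K_i},$$
and the last inequality is strict for $l'<l$. Each cell is therefore star-shaped, and so connected. It also lies in a translate of $\lambda_iK_i$.

Put $\Lambda=\sum_i|U_i|\rho_i^\alpha$. There are at most $(\vartheta_m\Lambda+o(1))\lambda^{-m}$ cells. Chaining Lemma 3(b) on all of $X$ gives
$$\varepsilon_{\rm avg}=\int_X\mathcal E(x,q(x))\,dx+O(\lambda^2)\le\lambda\Lambda+O(\lambda^2).$$
Choose $\lambda=(1+\beta)(\vartheta_m\Lambda/N)^{1/m}$. For large $N$ there are at most $N$ cells, and
$$\limsup N^{1/m}\varepsilon_{\rm avg}\le(1+\beta)^2\vartheta_m^{1/m}\kappa.$$
For rectangles, use $\rho_\square$ and intersect $U_i$ with a tiling by half-open translates of $\lambda_iK_i$. This replaces $\vartheta_m$ by $1$. Since $\beta$ is arbitrary, both upper bounds follow. ∎

### A.9 Proof of Theorem 3

All constants in this proof are absolute. Let $w$ be a standard Gaussian vector. Put $L=FK$, and scale and translate so that $|L|=1$ and the centroid of $L$ is the origin. For $B\subseteq X$,
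$$\nu^\pm(B)=\mathbb E[h_L(\pm w);\,Fx+w\in B],\qquad \nu^\pm(q_u)=h_L\big(\pm\mathbb E[w;\,Fx+w\notin X]\big)\ge0 .$$
Set $\omega=m\sqrt{2/(\pi e)}$ for general $K$, and $\omega=m\sqrt{2/\pi}$ for rectangles.

**Step 1: a lower tail bound.** We claim that in both cases, for $0<\theta<1$,
$$\mathbb P\big(2h_L(w)\le(1-\theta)\omega\big)\le2e^{-m\theta^2/4}. \tag{5}$$

In the general case, apply Blaschke–Santaló with $|\mathbb B^m|\le(2\pi e/m)^{m/2}$. The event in (5) has volume at most $(1-\theta)^m(2\pi e)^{m/2}$. Its part with $\|w\|^2\ge(1-\theta)m$ thus has probability at most $(1-\theta)^me^{\theta m/2}\le e^{-\theta m/2}$. The Chernoff bound $\mathbb P(\|w\|^2<(1-\theta)m)\le e^{-m\theta^2/4}$ handles the rest.

In the rectangular case, $L$ is a parallelotope with edges $b_i$, and $2h_L(w)=\sum_i|b_i\cdot w|$. By Gram–Schmidt, $b_i\cdot w$ equals $\ell_ig_i$ plus a linear function of $g_1,\dots,g_{i-1}$. Here the $g_i$ are independent standard Gaussians, $\ell_i>0$, and $\prod_i\ell_i=1$. Shifting a centered Gaussian stochastically increases its absolute value. Successive conditioning therefore gives, for $\lambda>0$,
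$$\mathbb E\,e^{-2\lambda h_L(w)}\le\prod_i\mathbb E\,e^{-\lambda\ell_i|g_1|}.$$
By Prékopa's theorem, the function
$$s\mapsto\mathbb E\,e^{-e^s|g_1|}=\sqrt{2/\pi}\int_{\mathbb R}\exp\big(u-e^{2u}/2-e^{s+u}\big)\,du$$
is log-concave. Since $\sum_i\log\ell_i=0$, the product is at most
$$\big(\mathbb E\,e^{-\lambda|g_1|}\big)^m\le\exp\big(m(-\lambda\sqrt{2/\pi}+\lambda^2/2)\big).$$
Markov's inequality with $\lambda=\theta\sqrt{2/\pi}$ bounds the probability in (5) by $e^{-m\theta^2/\pi}$.

**Step 2: every shape.** Taking $\theta=\sqrt2\,\eta_m<1$ in (5) gives $\mathbb E(\omega-2h_L(w))_+=O(\omega\eta_m)$. Hence, for $B\subseteq X$,
$$\nu^\pm(B)\ge\tfrac\omega2T_x(B)-O(\omega\eta_m).$$
Choosing a median in the definition of $M_j$ shows that
$$M_j(x)=\int_0^1\min\big\{T_x(X\cap\{V_j>s\}),\ T_x(X\cap\{V_j\le s\})\big\}\,ds .$$
The integrand is at most $T_x(X)/2$. Bounding all four terms in the definition of $\mathcal E_j$, we obtain
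$$\mathcal E_j(x,K)\ge\omega\big(M_j(x)-O(\eta_m)\big).$$

**Step 3: matching shapes.** In the general case, let $L$ be the ball of volume one. Its radius is $\sqrt{m/(2\pi e)}\,(1+O(\log m/m))$. In the rectangular case, let $L$ be the unit cube aligned with the left singular vectors of $F$. Then $K=F^{-1}L$ is a hyper-rectangle.

In both cases, $\mathbb E|2h_L(w)-\omega|=O(\sqrt m)$. The mass at the sink is also $O(\sqrt m)$, because $L$ has circumradius $O(\sqrt m)$ and $\|\mathbb E[w;\,Fx+w\notin X]\|\le1$. Using the first two terms of the minimum gives
$$\mathcal E_j(x,K)\le\omega\big(M_j(x)+O(m^{-1/2})\big).$$

**Step 4: integration.** Rescaling to $|K|=1$ multiplies these estimates by $|\det F|^{1/m}$. Let $\tilde\rho$ be $\rho$ or $\rho_\square$, divided by the corresponding value of $\omega|\det F|^{1/m}$. Steps 2 and 3 give
$$|\tilde\rho-S|\le C\eta_m\sum_td_t.$$

Write $[f]=|X|^{-1/m}\|f\|_\alpha/k$. By Hölder's inequality, $[f]\le\frac1k\int_X|f|$. Since $\int_Xd_t\le1$, we get $[S]\le1$ and $[\tilde\rho-S]\le C\eta_m$. The functional $[\,\cdot\,]^\alpha$ is subadditive, and $\eta_m^{-1/(m+1)}$ is bounded. Therefore
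$$\big|[\tilde\rho]^\alpha-[S]^\alpha\big|\le(C\eta_m)^\alpha=O(\eta_m).$$
The map $s\mapsto s^{1/\alpha}$ is Lipschitz on bounded intervals, uniformly in $m$. Hence $[\tilde\rho]=\sigma/k+O(\eta_m)$. Multiplying by $k\omega|FX|^{1/m}$ gives both expansions. ∎
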